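\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Convex Proof of Existence for a Mean Field Game System with Bounded Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of \c{S}.-L. Ani\c{t}a: an optimal control problem for a uniformly parabolic Fokker--Planck equation on $\R^d$ has a solution, which yields a weak solution to the associated Mean Field Game system. The initial density is positive and square integrable, and the controls take values in a ball. The Lagrangian is convex with a square integrable bound, the couplings are subdifferentials of convex functions of at most quadratic growth, and the drift is bounded, $C^1$ in the control and satisfies the Filippov--Roxin convexity condition. The proof consists of one convex minimization in a Hilbert space and one exact identity for the cost. It needs no approximation of the control problem and no compact embedding, and only linear equations are solved.
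\end{abstract}

\section{Introduction}

Mean Field Games (MFG), which originate in the work of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria in large populations. An agent steers a diffusion with drift $f(t,x,u)$ and diffusion matrix $(a_{ij}(t,x))$, using a feedback $u$ with values in a closed ball $U_0\subset\R^\ell$. The agent pays a cost $L(t,x,u)$, together with running and final costs that depend on the density $\rho$ of the population. Suppose that these last two costs are the subdifferentials $G_r$, $G^0_r$ of functions $G(t,x,r)$, $G^0(x,r)$ that are convex in $r$. Put
$$H(t,x,q)=\sup_{v\in U_0}\{q\cdot v-L(t,x,v)\}.$$
The equilibrium is then described on $Q_T=(0,T)\times\R^d$ by the system
\begin{equation}\label{MFG}
\left\{\begin{array}{ll}
\partial_t\rho-\partial_{ij}(a_{ij}\rho)+\nabla\cdot(f^u\rho)=0, & \rho(0)=\rho_0,\\[2mm]
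\partial_tp+a_{ij}\partial_{ij}p+H\big(t,x,(f_u^u)^T\nabla p\big)=(f_u^u\,u-f^u)\cdot\nabla p+\eta,\quad & p(T)=-\eta_0,\\[2mm]
u\in H_q\big(t,x,(f_u^u)^T\nabla p\big),\qquad \eta\in G_r(t,x,\rho), & \eta_0\in G^0_r(x,\rho(T)).
\end{array}\right.
\end{equation}
Here $f^u$ and $f^u_u$ are the drift and its derivative in the control, both evaluated at $u(t,x)$. Write $\rho^u$ for the solution to the first line. Formally, \eqref{MFG} is the optimality system of the problem
\begin{equation}\label{P}\tag{P}
\underset{u\in\U}{\text{Minimize}}\quad J(u)=\int_{Q_T}\big[L^u\rho^u+G(t,x,\rho^u)\big]\,dx\,dt+\int_{\R^d}G^0(x,\rho^u(T))\,dx,
\end{equation}
where $\U$ is the set of measurable maps $u:Q_T\to U_0$.

This variational structure was observed in \cite{LL}. It has been developed, among others, in \cite{CGPT,MS,BC}, through the density--momentum variables of Benamou and Brenier \cite{BB}. For weak solutions obtained by other methods see \cite{Po} and, for nondifferentiable Hamiltonians, \cite{OS}. On the whole space and with multivalued couplings, Barbu \cite{Ba} treated the case $f=u$, $a_{ij}=\nu\delta_{ij}$. Ani\c{t}a \cite[Theorem 3.1]{An} then proved, for variable diffusion, possibly nonlinear $f$ and $\rho_0\in L^1\cap L^2$, that \eqref{P} has an optimal pair which yields a weak solution to \eqref{MFG}. Her proof obtains the minimizer from Aubin's compactness theorem and a tail estimate. Then, as in \cite{Ba}, it regularizes $G$ and $G^0$, penalizes the distance to the minimizer, differentiates the control-to-state map, and passes to the limit in the approximate Hamilton--Jacobi equations.

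We prove this theorem without any of these steps. Our hypotheses (A1)--(A5) follow from those of \cite{An}. In brief, $(a_{ij})$ is bounded, uniformly elliptic and Lipschitz in $x$, and $\rho_0\in L^2$ is positive. The function $L$ is convex and lower semicontinuous with an $L^2$ bound, $G$ and $G^0$ grow at most quadratically, $f$ and $f_u$ are bounded, and the admissible pairs of drift and cost form a convex set. The argument has two parts.
\begin{itemize}
\item Density, momentum and running cost are treated as three unknowns. They range over a bounded closed convex subset of a Hilbert space, on which the cost is convex and \emph{continuous}. This gives at once a minimizer $u^*$ and the subgradients $\eta,\eta_0$.
\item The function $p$ is defined by the \emph{linear} adjoint equation of $u^*$. An exact identity shows that improving $u^*$ pointwise on a set of positive measure would lower the linearized cost. So $u^*$ is a pointwise maximizer, and the linear equation is the Hamilton--Jacobi equation.
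\end{itemize}

The ingredients have precedents. The convexity condition and its use with a measurable selection are due to Filippov \cite{Fi} and Roxin \cite{Ro}. Barbu \cite{Ba} uses the variables $(\rho,\rho u)$ to prove lower semicontinuity. The closest argument known to us is that of Briani and Cardaliaguet \cite[Proposition 3.1]{BC}, for smooth data on the torus. They also linearize the coupling at a minimizer, but then use Fenchel--Rockafellar duality and a classical solution to the nonlinear Hamilton--Jacobi equation. We replace that step by Howard's policy improvement \cite{Ho}; exact increment formulas for Fokker--Planck control appear in \cite{CPSA}. The logarithmic test function in Section 2 is classical \cite{Mo} and is also used in \cite{Ba,An}. Our contribution is to combine these ideas so that nonsmooth data and the unbounded domain require no additional work.

Section 2 contains the linear theory and Section 3 the existence theorem. In Section 4 the same identity gives uniqueness of the density under additional assumptions. Section 5 comments on the hypotheses.

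\medskip
\noindent\textbf{Conventions and notations.} Repeated indices are summed.
\begin{itemize}
\item $L^2$, $H^{\pm1}$ are spaces on $\R^d$, and $\langle\cdot,\cdot\rangle$ is the pairing of $H^{-1}$ with $H^1$.
\item $\W$ is the Hilbert space $L^2(0,T;H^1)\cap W^{1,2}([0,T];H^{-1})$.
\item For a function $g(t,x,v)$ and $u\in\U$ we put $g^u(t,x)=g(t,x,u(t,x))$.
\item $H_q$, $G_r$, $G^0_r$ are subdifferentials in the last variable.
\item Hypotheses involving $(t,x)$ are required almost everywhere. We often omit $(t,x)$ and $dx\,dt$.
\end{itemize}

\section{The linear Fokker--Planck equation and its adjoint}

We make the following assumptions.
\begin{itemize}
\item[\bf(A1)] The entries of $A=(a_{ij})$ and their first derivatives in $x$ belong to $L^\infty(Q_T)$, and $Ay\cdot y\ge\gamma|y|^2$ for all $y\in\R^d$, with $\gamma>0$.
\item[\bf(A2)] $\rho_0\in L^2$ and $\rho_0>0$ a.e.
\end{itemize}
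For $b\in L^\infty(Q_T)^d$ put $\tilde b_i=\partial_ja_{ij}-b_i$ and
$$\A_b(t;\varphi,\psi)=\int_{\R^d}(A\nabla\varphi+\varphi\,\tilde b)\cdot\nabla\psi\,dx,\qquad\varphi,\psi\in H^1.$$
Given $g\in L^2(Q_T)$ and $p_T\in L^2$, consider the problems
\begin{align}
\partial_t\rho-\partial_{ij}(a_{ij}\rho)+\nabla\cdot(b\rho)&=0, & \rho(0)&=\rho_0,\label{FP}\\
\partial_tp+a_{ij}\partial_{ij}p+b\cdot\nabla p&=g, & p(T)&=p_T.\label{adj}
\end{align}
Their \emph{weak solutions} are the elements of $\W$ that take the prescribed data and satisfy, respectively,
$$\langle\rho',\varphi\rangle+\A_b(t;\rho,\varphi)=0,\qquad \langle p',\varphi\rangle-\A_b(t;\varphi,p)=\int_{\R^d}g\varphi,$$
for a.e. $t$ and all $\varphi\in H^1$.

We use the following standard facts \cite[Chapters 1 and 3]{LM}, \cite[Theorem 10.9]{Br}. The space $\W$ embeds continuously in $C([0,T];L^2)$ and contains $C^1([0,T];H^1)$ densely. For $y,z\in\W$ one has $\frac{d}{dt}\int yz=\langle y',z\rangle+\langle z',y\rangle$. Next, let $\A(t;\cdot,\cdot)$ be bilinear forms on $H^1$, measurable in $t$, with
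$$|\A(t;\varphi,\psi)|\le M\|\varphi\|_{H^1}\|\psi\|_{H^1},\qquad \A(t;\varphi,\varphi)\ge\alpha\|\varphi\|_{H^1}^2-M\|\varphi\|_{L^2}^2,\qquad \alpha>0.$$
Lions' theorem states that $y'+\A(t;y,\cdot)=g$, $y(0)=y_0\in L^2$, has a unique solution in $\W$, and that $\|y\|_\W\le C(\alpha,M,T)(\|y_0\|_{L^2}+\|g\|_{L^2(Q_T)})$.

We also use the chain rule
\begin{equation}\label{chain}
\frac{d}{dt}\int_{\R^d}w\,\beta(y)\,dx=\langle y',w\,\beta'(y)\rangle,\qquad y\in\W.
\end{equation}
It holds if $w\in W^{1,\infty}(\R^d)$, $\beta\in C^1(\R)$, $\beta(0)=0$, $\beta'$ is Lipschitz and $\beta'(0)w\in H^1$. Indeed, its integrated form is clear for $y\in C^1([0,T];H^1)$. It extends by density, since $y_n\to y$ in $\W$ implies $w\beta'(y_n)\to w\beta'(y)$ weakly in $L^2(0,T;H^1)$.

\begin{theorem}\label{linear}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[\rm(i)] Problems \eqref{FP} and \eqref{adj} have unique weak solutions, and $\|\rho\|_\W$ is bounded uniformly for $b$ in bounded subsets of $L^\infty(Q_T)^d$.
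\item[\rm(ii)] If $\rho$ solves \eqref{FP} with drift $b$, and $p$ solves \eqref{adj} with drift $b^*$, then
$$\int_{\R^d}\rho(T)\,p_T-\int_{\R^d}\rho_0\,p(0)=\int_{Q_T}\rho\,\big[g+(b-b^*)\cdot\nabla p\big].$$
\item[\rm(iii)] $\rho>0$ a.e. in $Q_T$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Young's inequality, $\A_b$ satisfies the hypotheses of Lions' theorem with $\alpha=\gamma/2$ and with $M$ depending only on $A$ and $\|b\|_{L^\infty}$. For \eqref{adj}, transpose the form and reverse time.

(ii) Integrate in time the identity $\frac{d}{dt}\int\rho p=-\A_b(t;\rho,p)+\A_{b^*}(t;\rho,p)+\int g\rho$.

(iii) Let $n=\min(\rho,0)$. By \eqref{chain} with $w=1$,
$$\tfrac12\tfrac{d}{dt}\|n\|_{L^2}^2=-\A_b(t;n,n)\le M\|n\|_{L^2}^2.$$
Since $n(0)=0$, we get $\rho\ge0$.

Now let $w=e^{-|x|}$, so that $|\nabla w|=w$, and let $z=\log(1+\rho/\varepsilon)$ with $\varepsilon>0$. Apply \eqref{chain} with $\beta(r)=\log(1+r/\varepsilon)$, continued linearly to $r<0$. The test function is $w/(\rho+\varepsilon)$, and we obtain
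\begin{equation}\label{log}
\begin{aligned}
\frac{d}{dt}\int_{\R^d}wz&=\int_{\R^d}\Big(A\nabla z+\frac{\rho}{\rho+\varepsilon}\,\tilde b\Big)\cdot(w\nabla z-\nabla w)\\
&\ge\int_{\R^d}w\big(\gamma|\nabla z|^2-C|\nabla z|-C\big)\ \ge\ \frac\gamma2\int_{\R^d}w|\nabla z|^2-C_1,
\end{aligned}
\end{equation}
with $C,C_1$ independent of $\varepsilon$. Hence $\int wz(t)\ge\int wz(0)-C_1T$. Divide by $k_\varepsilon=\log(1+1/\varepsilon)$. For $r\ge0$, the ratio $\log(1+r/\varepsilon)/k_\varepsilon$ lies between $0$ and $\max(1,r)$ by monotonicity and concavity, and it tends to $\mathbf 1_{\{r>0\}}$ as $\varepsilon\to0$. Dominated convergence gives
\begin{equation}\label{support}
\int_{\{\rho(t)>0\}}w\,dx\ \ge\ \int_{\{\rho_0>0\}}w\,dx,\qquad t\in[0,T].
\end{equation}
The right side is $\int_{\R^d}w\,dx$, so $\rho(t)>0$ a.e.
\end{proof}

\section{Existence of an optimal control and of a solution to the MFG system}

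Let $U_0=\{v\in\R^\ell:|v|\le R\}$ with $R>0$. We add the following hypotheses, in which all functions are measurable in $(t,x)$.
\begin{itemize}
\item[\bf(A3)] $L(t,x,\cdot)$ is convex, lower semicontinuous and equal to $+\infty$ outside $U_0$. There is $\lambda\in L^2(Q_T)$ such that $|L(t,x,v)|\le\lambda(t,x)$ for $v\in U_0$.
\item[\bf(A4)] $G(t,x,\cdot)$ and $G^0(x,\cdot)$ are convex on $\R$, and
$$|G(t,x,r)|\le Cr^2+\kappa(t,x),\qquad|G^0(x,r)|\le Cr^2+\kappa_0(x),$$
with $\kappa\in L^1(Q_T)$ and $\kappa_0\in L^1(\R^d)$.
\item[\bf(A5)] $f(t,x,\cdot)\in C^1(U_0;\R^d)$, the functions $f$ and $f_u$ are bounded on $Q_T\times U_0$, and the set
$$E(t,x)=\{(f(t,x,v),s):\ v\in U_0,\ s\ge L(t,x,v)\}$$
is convex.
\end{itemize}

\begin{remark}
The hypotheses of \cite[Theorem 3.1]{An} imply (A1)--(A5). For (A1)--(A3) this is immediate. In \cite{An} one has $\alpha r\le G\le Cr^2+\bar\alpha$ with $\alpha\in L^1\cap L^\infty$ and $\bar\alpha\in L^1$, and similarly for $G^0$. This gives (A4), because $|\alpha r|\le r^2+\alpha^2$. Two kinds of drift are allowed there, both with the regularity and bounds in (A5). Under (H6), $f=f_0(t,x)v$, so $E$ is a linear image of the epigraph of $L$. Under (H6)$'$, $f(t,x,\cdot)$ is a homeomorphism of $U_0$ onto a convex set on which $L\circ f^{-1}$ is convex, and $E$ is the epigraph of $L\circ f^{-1}$. In both cases $E$ is convex.
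\end{remark}

Adding $e^{-|x|}$ to $\lambda$, we may assume $\lambda>0$. Being convex, $L(t,x,\cdot)$ is continuous in the interior of $U_0$. Convexity and lower semicontinuity also give
\begin{equation}\label{radial}
L(t,x,v)=\lim_{\theta\uparrow1}L(t,x,\theta v),\qquad v\in U_0.
\end{equation}
Hence $L$, like $f$, $f_u$, $G$ and $G^0$, is jointly measurable. By Theorem \ref{linear}, $\rho^u\in\W$ is well defined and $J(u)$ is finite for every $u\in\U$.

A \emph{weak solution} to \eqref{MFG} consists of $u\in\U$, $\rho,p\in\W$, $\eta\in L^2(Q_T)$ and $\eta_0\in L^2$, such that the two equations hold in the sense of Section 2 and the three inclusions hold a.e.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A5)}. Then \eqref{P} has an optimal control. For every optimal control $u^*$, the density $\rho^*=\rho^{u^*}\in\W\subset C([0,T];L^2)$ is positive a.e. in $Q_T$, and there are $p\in\W$, $\eta\in L^2(Q_T)$ and $\eta_0\in L^2$ such that $(u^*,\rho^*,p,\eta,\eta_0)$ is a weak solution to \eqref{MFG}. Moreover, for a.e. $(t,x)\in Q_T$,
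\begin{equation}\label{max}
u^*(t,x)\ \text{ maximizes }\ h(t,x,v):=f(t,x,v)\cdot\nabla p(t,x)-L(t,x,v)\ \text{ over }v\in U_0.
\end{equation}
\end{theorem}

The proof uses two textbook results.
\begin{itemize}
\item[\bf(C)] \emph{Convex minimization} \cite[Chapter I, Propositions 5.6 and 5.7; Chapter II, Proposition 1.2]{ET}. Let $Z,X$ be Hilbert spaces and let $K\subset Z$ be nonempty, bounded, closed and convex. Let $l:Z\to\R$ and $\Lambda:Z\to X$ be linear and continuous, and let $\G:X\to\R$ be convex and continuous. Then $l+\G\circ\Lambda$ attains its minimum on $K$. By the sum and chain rules for subdifferentials, every minimizer $z^*$ also minimizes $l(z)+(\xi,\Lambda z)_X$ on $K$, for some $\xi\in\partial\G(\Lambda z^*)$.
\item[\bf(S)] \emph{Measurable selection} \cite[Theorem 14.8 and Corollary 14.6]{RW}. Let $\Gamma\subset Q_T\times\R^\ell$ belong to the product of the Lebesgue and Borel $\sigma$-algebras, and let almost all its sections over $Q_T$ be closed and nonempty. Then there is a measurable $u$ with $(t,x,u(t,x))\in\Gamma$ a.e.
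\end{itemize}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: an optimal control.} Put
$$\mathcal C(t,x)=\big\{r\,(1,f(t,x,v),s):\ r\ge0,\ v\in U_0,\ L(t,x,v)/\lambda(t,x)\le s\le1\big\}.$$
The pairs $(f(t,x,v),s)$ occurring here form a convex set, by (A5). This set is also compact, since $f$ is continuous and $L$ is lower semicontinuous and bounded on $U_0$. So $\mathcal C(t,x)$ is a closed convex cone.

Let $K$ be the set of all $z=(\rho,m,c)$ in $Z=\W\times L^2(Q_T)^d\times L^2(Q_T)$ such that
$$\partial_t\rho-\partial_{ij}(a_{ij}\rho)+\nabla\cdot m=0,\qquad\rho(0)=\rho_0,\qquad z(t,x)\in\mathcal C(t,x)\ \text{ a.e.}$$
The set $K$ is convex. It is closed, because convergence in $Z$ preserves the two affine constraints and implies a.e. convergence along a subsequence.

On $X=L^2(Q_T)\times L^2$ define
$$\G(y,y_0)=\int_{Q_T}G(t,x,y)+\int_{\R^d}G^0(x,y_0).$$
By (A4), $\G$ is convex and bounded on bounded sets, hence continuous. Put
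$$l(z)=\int_{Q_T}\lambda c,\qquad\Lambda z=(\rho,\rho(T)),\qquad\Phi=l+\G\circ\Lambda.$$

Each $u\in\U$ gives a point $z^u=\rho^u\,(1,f^u,L^u/\lambda)$ of $K$, and $\Phi(z^u)=J(u)$. Conversely, let $z=(\rho,m,c)\in K$. The sets $\{v\in U_0:\ m=\rho f(v),\ \lambda c\ge\rho L(v)\}$ are closed and nonempty for a.e. $(t,x)$, so (S) gives $u\in\U$ with
$$m=\rho f^u,\qquad\lambda c\ge\rho L^u.$$
Therefore $\rho=\rho^u$ and $\Phi(z)\ge J(u)$. As $|m|\le\|f\|_{L^\infty}\rho$ and $|c|\le\rho$, Theorem \ref{linear}(i) also shows that $K$ is bounded.

By (C), $\Phi$ attains its minimum on $K$. It follows that $J$ attains its minimum on $\U$ and that the two minima are equal. Let $u^*$ be any optimal control. Then $z^{u^*}$ minimizes $\Phi$ on $K$, and $\rho^*>0$ a.e. by Theorem \ref{linear}(iii).

\medskip
\emph{Step 2: the subgradients.} By (C) there is $(\eta,\eta_0)\in\partial\G(\rho^*,\rho^*(T))$ such that $u^*$ minimizes on $\U$ the linearized cost
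$$I(u)=\int_{Q_T}(L^u+\eta)\,\rho^u+\int_{\R^d}\eta_0\,\rho^u(T).$$
Let $r\in\mathbb Q$ and let $S\subset Q_T$ have finite measure. The subgradient inequality at the point $(\rho^*+\mathbf 1_S(r-\rho^*),\rho^*(T))$ reads
$$\int_S\big[G(t,x,r)-G(t,x,\rho^*)-\eta\,(r-\rho^*)\big]\ge0.$$
So the integrand is a.e. nonnegative for all rational $r$, and by continuity for all real $r$. Thus $\eta\in G_r(t,x,\rho^*)$ a.e. In the same way $\eta_0\in G^0_r(x,\rho^*(T))$ a.e.

\medskip
\emph{Step 3: the maximum condition.} Let $p\in\W$ solve the linear problem
\begin{equation}\label{p}
\partial_tp+a_{ij}\partial_{ij}p+f^{u^*}\cdot\nabla p=L^{u^*}+\eta,\qquad p(T)=-\eta_0,
\end{equation}
and define $h$ as in \eqref{max}. For any $u\in\U$, Theorem \ref{linear}(ii) with $b=f^u$ and $b^*=f^{u^*}$ gives
$$-\int_{\R^d}\eta_0\,\rho^u(T)-\int_{\R^d}\rho_0\,p(0)=\int_{Q_T}\rho^u\,\big[L^u+\eta+h^u-h^{u^*}\big].$$
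Taking $u=u^*$ shows that $I(u^*)=-\int\rho_0\,p(0)$. We obtain the exact identity
\begin{equation}\label{key}
I(u)-I(u^*)=\int_{Q_T}\rho^u\,\big(h^{u^*}-h^u\big),\qquad u\in\U.
\end{equation}

Fix $v\in U_0$ and let $S=\{(t,x):h(t,x,v)>h^{u^*}(t,x)\}$. Take $u=v$ on $S$ and $u=u^*$ elsewhere. The left side of \eqref{key} is nonnegative by Step 2. The integrand on the right vanishes outside $S$ and is negative a.e. on $S$, because $\rho^u>0$. Hence $S$ is a null set.

Outside a single null set we therefore have $h(t,x,v)\le h^{u^*}(t,x)$ for all $v\in U_0\cap\mathbb Q^\ell$. The inequality extends to the interior of $U_0$ by continuity, and to all of $U_0$ by \eqref{radial}. This proves \eqref{max}.

\medskip
\emph{Step 4: the Hamilton--Jacobi equation.} Fix a point $(t,x)$ at which \eqref{max} holds, and put $q=(f_u^{u^*})^T\nabla p$. For $v\in U_0$ and $0<\theta\le1$, let $v_\theta=u^*+\theta(v-u^*)$. By \eqref{max} and the convexity of $L$,
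$$\big(f(v_\theta)-f(u^*)\big)\cdot\nabla p\ \le\ L(v_\theta)-L(u^*)\ \le\ \theta\,\big(L(v)-L(u^*)\big).$$
Dividing by $\theta$ and letting $\theta\to0$ gives $q\cdot(v-u^*)\le L(v)-L(u^*)$ for all $v\in U_0$. This means that
\begin{equation}\label{fenchel}
H(t,x,q)=q\cdot u^*-L^{u^*}.
\end{equation}
For every $q'\in\R^\ell$ we then have $H(t,x,q')\ge q'\cdot u^*-L^{u^*}=H(t,x,q)+(q'-q)\cdot u^*$, so $u^*\in H_q(t,x,q)$. Finally, \eqref{fenchel} says that $L^{u^*}=(f_u^{u^*}u^*)\cdot\nabla p-H(t,x,q)$. Substituting this in \eqref{p} gives the second line of \eqref{MFG}.
\end{proof}

\section{Uniqueness of the density}

The identity \eqref{key} also gives a converse to Theorem \ref{main}, and with it the uniqueness of the density established in \cite[Theorems 4.1 and 5.1]{An}.

\begin{theorem}
Assume {\rm(A1)--(A5)}. Let $(u^*,\rho^*,p,\eta,\eta_0)$ be a weak solution to \eqref{MFG} that satisfies \eqref{max}; this condition is automatic if $f(t,x,v)=f_0(t,x)v$. Then $u^*$ is optimal for \eqref{P}. If $G(t,x,\cdot)$ is strictly convex on $[0,+\infty)$ for a.e. $(t,x)$, then all such solutions have the same density.
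\end{theorem}

\begin{proof}
If $f=f_0v$, then \eqref{max} is equivalent to $u^*\in H_q(t,x,f_0^T\nabla p)$, because $L$ is convex and lower semicontinuous.

In general, Step 4 shows that \eqref{max} implies \eqref{fenchel}. Hence $p$ solves \eqref{p}, and \eqref{key} holds. By \eqref{max} again, $I(u)\ge I(u^*)$ for all $u\in\U$. Since $\eta_0\in G^0_r(x,\rho^*(T))$ and $\eta\in G_r(t,x,\rho^*)$, we deduce that
$$J(u)-J(u^*)\ \ge\ \int_{Q_T}\big[G(t,x,\rho^u)-G(t,x,\rho^*)-\eta\,(\rho^u-\rho^*)\big]\ \ge\ 0.$$
So $u^*$ is optimal. If $u$ is the control of a second such solution, it is optimal too, and the integrand vanishes a.e. Strict convexity then gives $\rho^u=\rho^*$.
\end{proof}

\section{Final comments}

The proof does not use the assumptions $\rho_0\in L^1$, $\log\rho_0\in L^1_{loc}$ and $L(\cdot,\cdot,0)\in L^\infty$ of \cite{An}, nor the weak-$*$ closedness in (H6)$'$. The $L^m$ estimates of \cite[Theorem 2.1]{An} are not needed and are not reproved here. The condition \eqref{max} is discussed in \cite[Section 5]{An} by means of spike variations, for continuous $L$ and continuous single-valued couplings. Here it is obtained without these restrictions.

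\begin{remark}
Hypothesis (A2) can be weakened to $\rho_0\in L^2$, $\rho_0\ge0$, $\rho_0\not\equiv0$. Only the end of the proof of Theorem \ref{linear}(iii) changes. Integrating \eqref{log} in time gives
$$\int_{Q_T}w\,|\nabla(z/k_\varepsilon)|^2\le C/k_\varepsilon\to0.$$
Since $z/k_\varepsilon\to\mathbf 1_{\{\rho>0\}}$ in $L^1_{loc}(Q_T)$, this indicator function is constant in $x$ for a.e. $t$. By \eqref{support} the constant is $1$.
\end{remark}

\begin{remark}
The square integrability of $\rho_0$ and the quadratic growth in (A4) are used to make $K$ bounded and $\G$ continuous. The argument does not cover the initial data in $L^1\setminus L^2$ considered in \cite{Ba}.
\end{remark}

\end{document}
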